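# Escape rates and the spectrum of random transition-rate matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the master equation for $N$ states with independent, identically distributed, non-negative transition rates. Forward and backward rates are independent. Their distribution may depend on $N$, and no moments are assumed. Each rate is shifted by $r_N$ and measured in units of $b_N$, where $r_N\le b_N$. We prove that the rescaled eigenvalue distribution converges in probability to a deterministic law if and only if the rescaled escape rate from one state converges in distribution. The two limits determine each other. We also find the outer boundary of the nonreal part of the limiting spectrum. It is given by a minimum over fractional moments and can differ from the second-moment criterion.

## I. Introduction

A Markovian system with finitely many states obeys a master equation $\dot{\mathbf P}=A\mathbf P$. The eigenvalues of $A$ give the decay rates and frequencies of its relaxation. In a large system the individual rates are rarely known, and Timm [1] proposed to draw them at random. We ask which feature of their distribution decides the spectrum.

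### A. Rate matrices and escape rates

The rate matrix has components $A_{ij}=R_{ij}$ for $i\ne j$ and $A_{jj}=-\sum_{i\ne j}R_{ij}$. Thus $-A_{jj}$ is the escape rate from state $j$. Throughout, the $R_{ij}\ge0$ are independent and identically distributed (i.i.d.), with a law that may depend on $N$. We fix real numbers with
$$b_N>0,\qquad r_N\le b_N, \tag{1}$$
and define, in terms of the eigenvalues $\lambda_n$ of $A$,
$$\rho_N=\frac1N\sum_n\delta_{(\lambda_n+Nr_N)/b_N},\qquad S_N=\sum_{i\ne1}\frac{R_{i1}-r_N}{b_N}.$$
For a fixed law of finite positive variance, the usual choice $r_N=\mathbb ER$, $b_N^2=N\operatorname{Var}R$ satisfies (1) for large $N$. We use (1) only through the bound $X:=(R-r_N)/b_N\ge-1$.

We recall the classical limit theorem for sums [2]. If $S_N$ converges in law to $S$, then $X\to0$ in probability, and $S$ is infinitely divisible with a Gaussian variance $\sigma^2$ and a Lévy measure $\Pi$. The measures $N\,\mathbb P(X\in\cdot)$ converge vaguely to $\Pi$ on $[-\infty,\infty]\setminus\{0\}$. If $\pm\xi$ are not atoms of $\Pi$, then
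$$N\,\mathbb E[X^2;|X|\le\xi]\to\sigma^2+\int_{|x|\le\xi}x^2\,\Pi(dx), \tag{2}$$
and $N\,\mathbb E[X;|X|\le\xi]$ has a limit determined by the law of $S$.

We call $S$ *percolating* if $\sigma>0$ or $\Pi(\mathbb R)>1$.

### B. Random rate matrices

Timm [1] argued diagrammatically that, for a fixed law with all moments, the limiting density depends only on the variance. He also showed that the even pseudomoments, the averages of powers of the shifted eigenvalues, are Gaussian moments to leading order.

Bordenave, Caputo and Chafaï [3] proved this universality for finite variance and computed the density and its support. They also treated bounded, diluted rates with many more than $\log^6N$ transitions per state. They left sparser and heavy-tailed rates as open problems. Correlated forward and backward rates of finite variance are treated in [4]. For sparse exponential rates, Ref. [5] describes the spectral boundary by a second-moment condition.

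For symmetric rate matrices, limit laws are known for finite variance [6] and for a class of Lévy–Khintchine ensembles [7], a framework due to Jung [8]. For asymmetric matrices with independent entries, heavy tails are treated in [9] and sparse matrices in [10–12].

Our treatment of small singular values builds on Sah, Sahasrabudhe and Sawhney [11,12]. From them we take the random walk for the number of uncontrolled singular values, the row-addition inequality, unique-neighbor expansion, and the use of rows of high degree. They grow the matrix by rows and columns, which conflicts with conservation of probability, so we resample rows instead. We also have to handle rates on arbitrarily many scales, and we start the walk by a convexity argument. The expansion in Lemma 1 follows an idea of [13], and Appendix B uses the cavity method [14].

Section II states the results. Section III derives them from two propositions on determinants, and Sec. IV concludes. The propositions are proved in the appendices.

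## II. General rate-matrix ensembles

### A. Spectrum

**Theorem 1.** *For i.i.d. non-negative rates and a normalization satisfying (1), the following are equivalent.*

*(a) $S_N$ converges in law to a real random variable $S$.*

*(b) $\rho_N$ converges weakly, in probability, to a deterministic probability measure.*

*The limit $\rho_S$ in (b) depends only on the law of $S$, and different laws give different limits.*

For standard Gaussian $S$, the measure $\rho_S$ is the universal law of [1,3], as one sees by taking exponential rates. Under (1), this law therefore occurs *exactly* when $S_N$ is asymptotically standard Gaussian.

Every fixed non-negative law in a stable domain of attraction has a limiting spectrum. So does every non-negative law diluted with probability $d/N$, however heavy its tail. For non-negative rates satisfying (1), this answers the questions on sparsity and heavy tails in Secs. 1.4.3 and 1.4.5 of [3].

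### B. Edge of the spectrum

For nonreal $z$ and $0\le p\le2$, put
$$\theta_p(z)=\sigma^2\,\mathbb E\frac1{|z+S|^2}+\int\mathbb E\left|\frac{x}{z+S+x}\right|^p\Pi(dx),$$
except that $\theta_p=\infty$ when $\sigma>0$ and $p<2$. Define
$$\Theta(z)=\min_{0\le p\le2}\theta_p(z).$$

**Theorem 2.** *Assume (1) and (a).*

*(i) The measure $\rho_S$ vanishes on the open set $\{z\notin\mathbb R:\Theta(z)<1\}$. On this set,*
$$\int\frac{\rho_S(d\lambda)}{z-\lambda}=\mathbb E\,\frac1{z+S}. \tag{3}$$

*(ii) If $S$ is percolating, every nonreal $z$ with $\Theta(z)=1$ lies in the support of $\rho_S$.*

*(iii) If $S$ is not percolating, $\rho_S$ is the law of $-S$.*

Equation (3) is a resummed form of the pseudomoment identity of [1], and it needs no moments.

The minimum defining $\Theta$ is attained, by Fatou's lemma. The function $\Theta$ is continuous, because $|z'+s|/|z+s|\to1$ uniformly in real $s$ as $z'\to z$. It is non-increasing in $|\operatorname{Im}z|$. In the percolating case $\theta_0>1$, so a minimum $\Theta(z)\le1$ is attained at some $p>0$. Hence, in that case,
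$$\Theta(x+iy)\le1\ \Longrightarrow\ \Theta(x+iy')<1\qquad(y'>y>0). \tag{4}$$
The curve $\Theta=1$ is thus the outer boundary of the nonreal spectrum.

The boundaries in [3] and in Eq. (13) of [5] are the curve $\theta_2=1$. The minimum over $p$, familiar from directed polymers on trees [15], can change the answer. For example, let $S$ be Poisson with mean $1$ and let $z=-1+0.6i$. Then $\theta_2\ge e^{-1}/0.36>1$. However, $\mathbb E\log|S+0.6i|>0$, so $\theta_p<1$ for small $p>0$. Both inequalities persist for a mean slightly above $1$.

## III. From determinants to the eigenvalue density

All statements also hold along subsequences of $N$. The letter $C$ denotes constants independent of $N$.

### A. Hermitization

We transpose $A$ and add independent diagonal rates, which cancel. From now on $X$ denotes the resulting $N\times N$ matrix of i.i.d. normalized rates. Put
$$D_i=\sum_jX_{ij},\qquad D=\operatorname{diag}(D_i),\qquad M=X-D.$$
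Then $(A^T+Nr_N)/b_N=M+(r_N/b_N)\mathbf 1\mathbf 1^T$ and $M\mathbf 1=0$. The two matrices share $N-1$ eigenvalues, so we may let $\rho_N$ be the eigenvalue distribution of $M$. Convergence of $S_N$ is equivalent to convergence of $D_1$, since either makes a single term negligible.

For nonreal $z$, define
$$K=(z+D)^{-1}X,\qquad B=I-K=(z+D)^{-1}(z-M),$$
$$f_N(z)=\frac1N\log|\det B|,\qquad f_{N,\eta}(z)=\frac1{2N}\log\det(\eta^2+B^*B).$$
If $\mu_N$ is the empirical law of the $-D_i$, then
$$f_N(z)-f_N(z')=\int\log\left|\frac{z-\lambda}{z'-\lambda}\right|(\rho_N-\mu_N)(d\lambda). \tag{5}$$
For any disk $\mathcal D$, the integrand is a continuous function of $\lambda$ with values in $L^2(\mathcal D^2)$, and it vanishes at infinity. So (5) is deterministically bounded in $L^2(\mathcal D^2)$ and passes to vague limits.

Division by $z+D$ is what removes the need for moments. Let $X^\circ_j=X_{1j}1\{X_{1j}\le1\}$ and $Z=\sum_j(X_j^\circ)^2+2(\sum_jX_j^\circ)^2$. The omitted entries are positive, so the first row of $K$ satisfies
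$$\|K_1\|^2\le\frac{Z+2D_1^2}{|z+D_1|^2}. \tag{6}$$
Under (a), every moment of $Z$ is bounded in $N$. The same then holds for $\|K_1\|$, locally uniformly in nonreal $z$.

**Proposition 1.** *Under (a), $f_{N,\eta}(z)$ converges in $L^1$ to a number $f_\eta(z)$ determined by the law of $S$. The limit $f=\lim_{\eta\downarrow0}f_\eta$ is finite and non-negative, and $f(z)>0$ if and only if $\Theta(z)>1$. Moreover, $\mathbb E\|K_1\|^2\to\theta_2(z)$.*

**Proposition 2.** *Assume (a) with percolating $S$. Let $z$ be independent of $X$ and uniform on $\mathcal K=\{|z|\le\Lambda,\ |\operatorname{Im}z|\ge1/\Lambda\}$, where $\Lambda\ge2$. Then $f_N(z)-f(z)\to0$ in probability.*

### B. Far from the real axis

**Lemma 1.** *Let $K$ have i.i.d. rows with exchangeable entries. If $\varepsilon:=2\mathbb E\|K_1\|^2+\mathbb E|K_1\mathbf 1|^2\le1/4$, then $\mathbb E|\det(I-K)-1|^2\le C\varepsilon$, with an absolute constant $C$.*

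*Proof.* Exchangeability gives $\mathbb EK_1^*K_1\preceq(\varepsilon/N)I$ and $\mathbb EK_1=(a/N)\mathbf 1^T$ with $|a|^2\le\varepsilon$. Consider $\mathbb E\det K_{JJ}\overline{\det K_{J'J'}}$ for $|J|=|J'|=k$.

If $J=J'$, it equals $k!\det(\mathbb EK_1^*K_1)_{JJ}\le k!(\varepsilon/N)^k$. Otherwise, average first over the rows that occur in only one factor. If $|J\setminus J'|\ge2$, two rows become equal and the result is zero. If $|J\setminus J'|=1$, Cauchy–Schwarz gives the bound $k!\,|a|^2N^{-2}(\varepsilon/N)^{k-1}$, and there are at most $\binom NkkN$ such pairs.

The sum of the principal $k\times k$ minors thus has second moment at most $(k+1)\varepsilon^k$. Summing the square roots over $k\ge1$ proves the lemma. ∎

Under (a), Eq. (6) shows that $\varepsilon\to0$, uniformly in $N$, as $z\to\infty$ in the cone $|\operatorname{Re}z|\le|\operatorname{Im}z|$. Far out in this cone, $\Theta(z)<1$, and $|f_N(z)|\le1/N$ with probability close to one.

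### C. Convergence and support

Assume (a). We first extend Proposition 2 to non-percolating $S$. In this case $\Theta\le\theta_0\le1$, so $f=0$. Since $f_N\le f_{N,\eta}$, the positive part of $f_N$ tends to zero in mean, locally in $L^1$ on the upper half-plane.

The function $f_N$ is subharmonic there. For a large fixed $y$, we have $f_N(iy)\ge-1/N$ with probability close to one. Map the half-plane conformally onto a disk with $iy$ at the center. The sub-mean inequality then bounds the integral of the negative part on any compact set by $C$ times that of the positive part on a larger one, plus $O(1/N)$. Hence $f_N\to0$ in measure. The lower half-plane follows by conjugation.

In both cases, the $L^2$ bound on (5) upgrades convergence in measure of $f_N(z)-f_N(z')$ to convergence in $L^1$. Let $\mu$ be the law of $-S$. Testing against smooth functions gives
$$\rho_N=\mu_N+\frac{\nabla^2f_N}{2\pi}\ \longrightarrow\ \rho_S:=\mu+\frac{\nabla^2f}{2\pi}$$
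vaguely, in probability. This proves Theorem 2(iii).

On $\{\Theta<1\}$ we have $f=0$, so $\rho_S$ vanishes there. Differentiating the limit of (5) gives (3). The measure $\rho_S$ has no mass far out in the cone. We may therefore multiply (3) by $z=iy$ and let $y\to\infty$, which shows that $\rho_S$ has mass one. The convergence is thus weak. Equation (3) also recovers the law of $S$ from $\rho_S$.

For Theorem 2(ii), let $\Theta(z)=1$. By (4) and continuity, every disk around $z$ contains an open set where $\Theta<1$ and one where $\Theta>1$. The function $f$ vanishes on the first and is positive on the second. It cannot agree almost everywhere with a harmonic function, so $z$ is in the support.

### D. The converse

Assume (b). It suffices to show that $D_1$ is tight. Every subsequential limit $S$ then has the same $\rho_S$, and hence the same law.

Let $\mathcal D=\{|z-2i|\le3/2\}$. If $D_1\to0$ in probability for some array with entries $\ge-1$, then $\mathbb EZ\to0$, so $\varepsilon\to0$ uniformly on $\mathcal D$. Consequently there are $\varepsilon_0>0$ and $N_0$ such that, for every entry law on $[-1,\infty)$ and all $N\ge N_0$,
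$$\mathbb E\frac{D_1^2}{1+D_1^2}\le\varepsilon_0\ \Longrightarrow\ \sup_{z\in\mathcal D}\mathbb P\big(|f_N(z)|>1/N\big)\le\tfrac14. \tag{7}$$

Suppose $D_1$ is not tight. Along a subsequence there are $c_N\to\infty$ with $\mathbb E[D_1^2/(c_N^2+D_1^2)]=\varepsilon_1$, for a fixed $\varepsilon_1\in(0,\varepsilon_0]$. Replace $X$ by $X/c_N$. By (b), the eigenvalue distribution now tends to $\delta_0$. Along a further subsequence, $D_1/c_N$ converges to a variable $S'$ in $\mathbb R\cup\{\infty\}$.

By (7), the deterministic limit of (5) vanishes on $\mathcal D^2$. At $z=2i$, $z'=i$ this reads
$$\mathbb E\log\frac{4+S'^2}{1+S'^2}=\log4.$$
Thus $S'=0$, contradicting $\varepsilon_1>0$. Theorems 1 and 2 follow. ∎

## IV. Conclusions

For i.i.d. non-negative rates and the normalization (1), the limiting spectrum carries exactly the same information as the limiting escape rate. The universality classes of these asymmetric rate matrices are therefore those of sums of independent variables, and the density found in [1,3] belongs to the Gaussian class.

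The results concern the bulk of the eigenvalues. They do not exclude $o(N)$ outliers, and we have not shown that the support fills the interior of the curve $\Theta=1$.

## Appendix A: Large-$N$ limit of the regularized determinant

Setting a row $r$ of $B$ to zero lowers $\log\det(\eta^2+B^*B)$ by at most $\log(1+\|r\|^2/\eta^2)$. The rows are independent, so (6) and the Efron–Stein inequality give $\operatorname{Var}f_{N,\eta}=O(1/N)$.

For the same reason, setting all entries above $\xi>1$ to zero changes $\mathbb Ef_{N,\eta}$ by at most $C[N\mathbb P(X_{11}>\xi)]^{1/2}$, with $C$ independent of $\xi$. It is thus enough to prove convergence of the mean for truncated entries, with $\xi$ not an atom of $\Pi$. Then $N\mathbb EX_{11}^k$ converges for every $k\ge1$ and is at most $C^k$ in modulus.

Write
$$\det(\eta^2+BB^*)=\frac{\det F}{\prod_i|z+D_i|^2},\qquad F=(z-M)(z-M)^*+\eta^2|z+D|^2.$$
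Expand $N^{-1}\mathbb E\operatorname{Tr}$ of a word of length $n$ in $X,X^T,D$. There are at most $n+1$ indices, and so at most $(n+1)^{n+1}$ patterns of coincidences. A pattern with $v$ distinct indices and $e$ distinct entries is a connected graph, so $v\le e+1$. It contributes $N^{v-1-e}(1+o(1))$ times $e$ factors of the form $N\mathbb EX_{11}^k$.

Hence the $n$th moment of the mean spectral distribution of $F$ has a limit bounded by $(Cn)^{2n}$. Carleman's criterion on the half-line gives weak convergence. Since $F\succeq\eta^2(\operatorname{Im}z)^2$, the mean logarithm converges as well, as does $\mathbb E\log|z+D_1|$. All limits depend only on the law of $S$.

## Appendix B: Cavity equations and the edge

We complete the proof of Proposition 1. Let $z=x+iy$ with $y>0$, and let $0<\eta\le1$.

### 1. Limiting equations

Put $G=(\eta^2+B^*B)^{-1}$. Define $G'$ in the same way, with the first row $r=e_1^T-K_1$ set to zero. Then $G'$ is independent of that row, and
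$$G=G'-\frac{G'r^*rG'}{1+rG'r^*}. \tag{B1}$$
The difference $G'-G$ is positive semidefinite with trace at most $\eta^{-2}$. By Efron–Stein, the empirical laws of the $G_{jj}$ and of the $G'_{jj}$ approach the law of $G_{11}$. Pass to any subsequence along which $G_{11}\to\Gamma$ and $G'_{11}\to g$ in law.

After truncation of the entries, $\sum_jX_{1j}G'_{j1}$ and $\sum_{j\ne l}X_{1j}X_{1l}G'_{jl}$ have second moments $O(1/N)$. So both tend to zero in probability.

The entries of the first row that stay away from zero converge, jointly with $D_1$, to the Poisson jumps $x_k$ of $S$. The remaining entries contribute $\sigma^2\mathbb E\Gamma$ to $\sum_jX_{1j}^2G'_{jj}$, by (2) and the law of large numbers. Thus
$$K_1G'K_1^*\to\Sigma:=\frac{\sigma^2\mathbb E\Gamma}{|z+S|^2}+\sum_kw_k\Gamma_k,\qquad w_k=\frac{x_k^2}{|z+S|^2},$$
where the $\Gamma_k$ are independent copies of $\Gamma$. The convergence holds conditionally on $G'$, so $(S,\Sigma)$ is independent of $g$.

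By the Mecke formula, $\mathbb E\sum_kw_k^{p/2}$ is the integral in $\theta_p$. Replacing $G'$ by $I$ and using (6) gives $\mathbb E\|K_1\|^2\to\theta_2$.

Equation (B1) and $\operatorname{Tr}G=\operatorname{Tr}(\eta^2+BB^*)^{-1}$ yield
$$\Gamma\overset{d}=\left(\frac1g+\frac1{1+\Sigma}\right)^{-1},\qquad\eta^2\,\mathbb E\Gamma=\mathbb E\frac1{1+g+\Sigma}. \tag{B2}$$
Also $\Gamma\le\eta^{-2}$. Since $1/G_{11}\le1+\|Be_1\|^2$, we have $\mathbb E\Gamma^{-1}\le C$, uniformly in $\eta$. Finally,
$$-\partial_y\mathbb Ef_{N,\eta}=-\mathbb E\operatorname{Re}\frac{iK_1Gr^*}{z+D_1}\ \to\ q:=\mathbb E\left[\frac y{|z+S|^2}\,\frac\Sigma{1+g+\Sigma}\right]\in\left[0,\frac1y\right]. \tag{B3}$$

For fixed $\eta$, the left side is bounded locally uniformly in $y$. Fatou's lemma therefore places $f_\eta(x+iy_1)-f_\eta(x+iy_2)$ between the integrals over $[y_1,y_2]$ of the lower and upper limits in (B3). In particular, $f_\eta$ is non-increasing in $y$.

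As $y\to\infty$ we have $\theta_2\to0$, so $f_\eta\to\frac12\log(1+\eta^2)$. Together with Jensen's inequality, this gives
$$0\le f\le\log\big(1+\sqrt{\theta_2}\big). \tag{B4}$$

### 2. The case $\Theta\le1$

Suppose $\Sigma$ is tight as $\eta\to0$, over all subsequential limits. By (B2), $\Gamma$ is stochastically at most $1+\Sigma$, so $\eta^2\mathbb E\Gamma\to0$. The second identity in (B2) then gives $g\to\infty$ in probability. Hence $q\to0$.

Tightness holds if $\theta_p<1$ for some $p>0$, because
$$\mathbb E\Sigma^{p/2}\le\theta_p\,\mathbb E\Gamma^{p/2}\le\theta_p\big(1+\mathbb E\Sigma^{p/2}\big)$$
and the middle term is finite. It also holds for non-percolating $S$. Iterating the stochastic bound $\Gamma\le1+\sum_kw_k\Gamma_k$ then produces a Galton–Watson tree with Poisson offspring of mean at most one. This tree is finite, and its weights do not depend on $\eta$.

If $\Theta(z)\le1$, one of these cases applies at every point above $z$, by (4). So $f$ is constant on that half-line, including $z$. By (B4), the constant is zero.

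### 3. The case $\Theta>1$

We show that $q$ stays away from zero as $\eta\to0$. Continuity of $\Theta$, Fatou's lemma and (B4) then give $f(z)>0$.

Suppose that $q\to0$ along a sequence. Then $\Sigma/(1+g)\to0$ in probability. Since $S$ is nondegenerate and $\mathbb E\Gamma^{-1}\le C$, there is $c>0$ with $\mathbb P(\Sigma\ge c)\ge c$. Independence gives $g\to\infty$. Thus $U/g\to0$ in probability, where $U=1+\Sigma$.

Choose $\varepsilon\to0$ with $\mathbb P(U>\varepsilon g)\le\varepsilon^2$, and choose $u$ with $\mathbb P(U>u)\le\varepsilon\le\mathbb P(U\ge u)$. Independence gives $\mathbb P(g<u/\varepsilon)\le\varepsilon$. Outside this event,
$$\left(\frac1g+\frac1U\right)^{-1}\ge\frac{\min(U,u/\sqrt\varepsilon)}{1+\sqrt\varepsilon}.$$
Let $\psi(s)=1-\mathbb Ee^{-s\Gamma}$. Uniformly in the window $\varepsilon^{1/3}\le su\le\varepsilon^{1/4}$, it follows that
$$\psi(s)\to0,\qquad\psi(s)\ge(1-o(1))\big(1-\mathbb Ee^{-s\Sigma}\big). \tag{B5}$$

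Fix $0<\delta<1$ and keep only the jumps with $|x_k|\ge\delta$ and $\delta\le w_k\le1/\delta$. Since $s\mathbb E\Gamma\ge\psi(\delta s)/\delta$,
$$\mathbb Ee^{-s\Sigma}\le\mathbb E\exp\Big[-\frac{\sigma^2\psi(\delta s)}{\delta|z+S|^2}-\sum_{\rm kept}\psi(w_ks)\Big].$$
As a function of $\log s$, $\log\psi$ has slope in $[0,1]$. The exponent is thus at most $C\psi(s)$ times one plus a Poisson variable in modulus, and we may linearize. With (B5), this gives
$$\int\frac{\psi(ws)}{\psi(s)}\,\nu_\delta(dw)\le1+o(1).$$
Here $\nu_\delta$ is the intensity of the kept $w_k$, plus an atom of mass $\delta^{-1}\sigma^2\mathbb E|z+S|^{-2}$ at $\delta$.

Average over $\log s$ in the window, whose length diverges. Along a subsequence, the mean slope of $\log\psi$ tends to some $p/2\in[0,1]$, independent of $\delta$. The mean of $\log[\psi(ws)/\psi(s)]$ then tends to $(p/2)\log w$. Jensen's inequality gives $\int w^{p/2}d\nu_\delta\le1$.

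Let $\delta\to0$. If $\sigma>0$, the atom forces $p=2$. In every case $\theta_p\le1$, a contradiction. ∎

## Appendix C: Delocalization of approximate null vectors

In this appendix and the next, $S$ is percolating, $z\in\mathcal K$, and $N$ is large. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms of matrices.

### 1. Anticoncentration

For i.i.d. real variables $Y_j$ with median $m$, define
$$\omega(\tau)=N\,\mathbb E\min\big(1,(Y_1-m)^2/\tau^2\big).$$
This is the effective number of transitions per state at resolution $\tau$.

**Lemma 2.** *If at least $n\ge2$ of the vectors $w_j$ have norm at least $t$, then for every vector $\chi$,*
$$\mathbb P\Big(\Big\|\sum_jY_jw_j-\chi\Big\|\le\tau t\Big)\le C_1\big[n\,\omega(\tau)/N\big]^{-1/2},$$
*where $C_1$ is an absolute constant.*

*Proof.* We may take $t=1$ and $n$ even. Bound the indicator by $2\exp(-\|\cdot\|^2/2\tau^2)$, write this as a Gaussian Fourier integral, and apply Hölder's inequality to the $n$ factors. The probability is at most
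$$2\prod_j\big(\mathbb Ee^{-\|w_j\|^2Y_*^2/2\tau^2}\big)^{1/n}\le2\,\mathbb Ee^{-Y_*^2/2\tau^2},\qquad Y_*=\sum_{j\le n}(-1)^jY_j.$$
Esseen's inequality [16] states that $Y_*$ lies in any given interval of length $\tau$ with probability at most $C[n\,\mathbb E\min(1,(Y_1-Y_2)^2/\tau^2)]^{-1/2}$. Sum over intervals and use $\mathbb P(|Y_1-Y_2|>s)\ge\frac12\mathbb P(|Y_1-m|>s)$. ∎

Put $C_0=8C_1^2$.

### 2. Fast transitions

Fix a large $\xi$ that is not an atom of $\Pi$, and call $(i,j)$ *fast* if $X_{ij}>\xi$. Obtain $Y$ from $X$ by redrawing the fast entries from the law conditioned on being at most $\xi$. Then $Y$ has i.i.d. entries in $[-1,\xi]$ and is independent of the positions and values of the fast entries. From now on $m$ and $\omega$ refer to $Y$.

We have $m\to0$, and (2) gives
$$\liminf_N\omega(\tau)\ge\sigma^2/\tau^2+\Pi(2\tau<|x|\le\xi).$$
So there is $d_0>1$, independent of large $\xi$, with $\omega(\tau)\ge d_0$ for all small $\tau$ and large $N$.

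Choose $c_0>0$ so that $c_0\log(1/c_0)$ is a sufficiently small multiple of $e^{-2C_0}$, and
$$\sup_{x\ge d_0}\Big\{1+c_0+(1+c_0)\log x-(1-3c_0)\,x\,e^{-2\min(C_0,c_0x^2)}\Big\}<0. \tag{C1}$$
This is possible. The linear term dominates for large $x$, and on bounded sets the expression tends to $1+\log x-x<0$ as $c_0\to0$.

The connected components of the undirected multigraph of fast pairs are called *clusters*. With $\pi=N\mathbb P(X_{11}>\xi)$, the expected number of cycles is at most $\sum_{k\ge1}(2\pi)^k$. The expected number of clusters of size $k$ is at most $Ne^k(2\pi)^{k-1}$. For large $\xi$, the following therefore has probability arbitrarily close to one:
$$\text{all clusters are trees, and}\quad\sum_{|\mathcal C|\ge2}e^{3|\mathcal C|}\le c_0N. \tag{C2}$$

We condition on fast entries satisfying (C2). All clusters then have size at most $\log N$. The union $\mathcal H$ of those with two or more states has size at most $c_0N/100$.

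The matrix $T=(z+D)^{-1}(X-Y)$ is nilpotent and block diagonal over clusters. Since $X\ge Y$ entrywise,
$$\sum_j|T_{ij}|=\frac{|D_i-\sum_jY_{ij}|}{|z+D_i|}\le1+\Lambda\Big(\Lambda+\Big|\sum_jY_{ij}\Big|\Big). \tag{C3}$$

Let $V$ be a matrix with rows $v_1,\dots,v_N$ and $\|V\|\le1$. Its *right residuals* are $y_i=(BV)_i-\chi/(z+D_i)$, where $\chi$ is a given row vector. Its *left residuals* are $y_i=(B^TV)_i$. Both have the form
$$y_i=v_i-a_i\Big(\sum_jY_{ij}\tilde v_j+\chi\Big)-\sum_jT_{ij}v_j. \tag{C4}$$
On the right, $a_i=1/(z+D_i)$ and $\tilde v_j=v_j$. On the left, $Y$ and $T$ are transposed, $\chi=0$, $a_i=\Lambda$, and $\tilde v_j=v_j/[\Lambda(z+D_j)]$. In both cases $|a_i|\le\Lambda$, $\|\tilde v_j\|\le\|v_j\|$ and $\|\tilde V\|\le1$.

### 3. Spreading over a fixed fraction of the states

For $h\ge N^{1/10}$, put
$$L=N/h,\qquad\epsilon=e^{-L^{1/3}},\qquad\tau_0=e^{-L^{1/4}}.$$

**Lemma 3.** *There is $L_0$ such that, for $L\ge L_0$, the following holds with probability at least $1-\exp(-h/\log^4L)$. Let $\|V\|\le1$, and let its left or right residuals satisfy $\sum_{i\ne i_0}\|y_i\|^2\le N\epsilon^2$ for some $i_0$. Suppose that either*

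*(i) $V$ is an orthogonal projector of rank at least $3h$, and $\chi=0$; or*

*(ii) at least $h$ rows of $\tilde V$ have norm at least $\tau_0$.*

*Then at least $c_0N$ rows of $V$ have norm at least $\epsilon$.*

*Proof.* All random events below concern only $Y$ and $Y^T$. They do not depend on $V$, $\chi$, $i_0$ or $z$. Put $\gamma=\log^{-2}L$ and $H=L^5$.

*Step 1: choice of scale.* Let $\tau_g=\exp(-L^{1/4}\log^{4g}L)$. Take the first $g\ge0$ for which either $\omega(\tau_{g+1})\ge C_0L$ or $\omega(\tau_{g+1})\le\omega(\tau_g)^{1+c_0}$. We call the case *dense* if the first inequality holds and *sparse* otherwise.

Until then $\omega$ grows doubly exponentially, so $g=O(\log\log L)$. Thus $\tau'=\tau_{g+1}$ satisfies $\log(1/\tau')\le L^{3/10}$. In particular, $\epsilon$ is smaller than any fixed power of $\tau'$.

Call $i$ *regular* if
$$\Big|\sum_jY_{ij}\Big|\le H,\qquad\sum_jY_{ij}^2\le H,\qquad\sum_j\min\big(1,(Y_{ij}-m)^2/\tau'^2\big)\le H,$$
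and the same holds for column $i$. The third condition is imposed only in the sparse case. Each row or column fails with probability at most $L^{-3}$. By the binomial tail bound, there are at most $h/\log^4L$ irregular indices, except with probability $2\exp(-h/2\log^3L)$. We also declare $i_0$ irregular.

For regular $i\notin\mathcal H$, Eq. (C4) gives
$$\Big\|\sum_jY_{ij}\tilde v_j+\chi\Big\|\le2H\big(\|\tilde v_i\|+\|y_i\|\big). \tag{C5}$$

Call a cluster *tame* if it has at most $\log L$ states, all regular. By (C2), at most $\gamma h/4$ states lie outside tame clusters. By (C3) and nilpotence, $\|(I-T)^{-1}\|\le H^{2\log L}$ on tame clusters.

*Step 2: (i) implies (ii).* Suppose (ii) fails. Choose a subprojector $V'$ of rank at least $h$ whose rows vanish outside tame clusters and wherever $\|\tilde v_j\|\ge\tau_0$. Then $\|\tilde V'\|_2\le\sqrt N\tau_0$. Solving (C4) on the tame clusters gives
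$$h\le\|V'\|_1\le H^{2\log L}\big(\Lambda\sqrt{NH}\,\sqrt N\tau_0+N\epsilon\big)<h,$$
a contradiction.

*Step 3: growth of level sets.* Let $J(t)=\{j:\|\tilde v_j\|\ge t\}$. We claim that
$$|J(\tau')|\ge s_*:=\min\big(c_0N,\ C_0N/\omega(\tau')\big). \tag{C6}$$
In the dense case $s_*\le h$, so (ii) suffices.

In the sparse case, put $x=\omega(\tau_g)$ and $\tau=\tau_g/L$. Call $(i,j)$ an *edge* if $|Y_{ij}-m|>\tau'$, and a *strong edge* if $|Y_{ij}-m|>\tau$. Let their probabilities be $d'/N$ and $d/N$. Then
$$d'\le\omega(\tau')\le x^{1+c_0},\qquad d\ge x-L^{-2}\omega(\tau)\ge x-C_0/L.$$

Given a set $J$, call $j\in J$ *exposed* if one of the following holds:

- (A) No row in the cluster of $j$ has an edge into $J$.
- (B) Some row outside $J\cup\mathcal H$ has exactly one edge into $J$, and this edge is strong and ends at $j$.

We show that every $J$ with $h\le s=|J|\le s_*$ has at least $\gamma s$ exposed elements. Otherwise it contains a set $J_0$ of $\lceil(1-\gamma)s\rceil$ unexposed elements. There are at most $(eL/\gamma)^{\gamma s}=e^{o(s)}$ choices of $J\setminus J_0$, where $o(s)$ refers to $L\to\infty$.

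Each cluster $\mathcal C$ meeting $J_0$ must have an edge into $J$. This has probability at most $|\mathcal C|sd'/N$. Summing the product over all $J_0$, grouped by the number $n$ of clusters met, gives at most
$$\sum_{n\le s}\frac1{n!}\Big[\frac{sd'}N\sum_{\mathcal C}|\mathcal C|\big(2^{|\mathcal C|}-1\big)\Big]^n\le\big[e(1+c_0)x^{1+c_0}\big]^s.$$

Independently, each row outside $J\cup\mathcal H$ realizes (B) for some element of $J_0$ with probability $|J_0|(d/N)(1-d'/N)^{s-1}$. Here $d'/N\le1/2$ and $sd'/N\le\min(C_0,c_0x^2)$. The probability that no row does so is at most
$$\exp\big[-(1-3c_0)\,s\,x\,e^{-2\min(C_0,c_0x^2)}\big].$$
By (C1), the product of the three bounds is exponentially small in $s$. Its sum over $s\ge h$ is exponentially small in $h$.

A row has no edge into a given $J$ with probability at least $e^{-2C_0}$. Chernoff's bound and the choice of $c_0$ show that every such $J$ has at least $Ne^{-2C_0}/4$ of these empty rows outside $J\cup\mathcal H$. The exceptional probability is exponentially small in $N$.

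Now let $t\ge\tau'$ and $J=J(t)$, with $h\le|J|\le s_*$. Discard the clusters that are not tame or contain a residual of norm above $\tau'$. This removes at most $\gamma h/2$ states. Put $\chi'=\chi+m\sum_j\tilde v_j$. For every remaining $i$,
$$\Big\|\sum_jY_{ij}\tilde v_j+\chi-\chi'-\sum_{j\in J:\ (i,j)\text{ edge}}(Y_{ij}-m)\tilde v_j\Big\|\le H^2t. \tag{C7}$$
Indeed, the non-edges contribute at most $\tau'\sqrt H$, because $\|\tilde V\|\le1$. There are at most $H$ edges ending outside $J$, and each contributes at most $(\xi+1)t$.

Apply (C5) and (C7) to a remaining empty row. This gives $\|\chi'\|\le2H^2t$. A remaining row of type (B) then gives $\|\tilde v_j\|\le4H^2t/\tau$. For a remaining cluster of type (A), solving (C4) gives $\|v_j\|\le H^{3\log L}t$. Both bounds are below $t/\tau^2$.

Distinct elements use distinct rows in (B), so discarding loses at most $\gamma h/2$ exposed elements. Therefore
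$$|J(t/\tau^2)|\le(1-\gamma/2)\,|J(t)|.$$
For $n=\lceil2\log^3L\rceil$ we have $\tau_0\tau^{2n}\ge\tau'$. If (C6) failed, $n$ iterations would give $|J(\tau_0)|\le(1-\gamma/2)^nN<h$, contradicting (ii).

*Step 4: reaching $c_0N$ states.* If $s_*=c_0N$, we are done. Otherwise
$$|J(\tau')|\ge s_1:=\max\big(h,\ C_0N/\omega(\tau')\big).$$

For a set $J$ of size $\lfloor3c_0N\rfloor$, pair the indices outside $J$ by a fixed rule. Let $F$ have the rows $Y_{iJ}-Y_{i'J}$, one for each pair. There are at least $N/3$ of them. Put $\eta=\tau'^5$ and $G=(I+F^*F/\eta^2)^{-1}$. We claim that, except with probability exponentially small in $N$, every $J$ satisfies
$$\#\{j:G_{jj}\ge\tau'^2/4\}\ge s_1/2\ \Longrightarrow\ \det G^{-1}\ge\eta^{-N/12}. \tag{C8}$$

To see this, reveal the rows of $F$ one by one. The matrices $G_a$ formed from the first $a$ rows decrease to $G$. The next row $r$ multiplies $\det G_a^{-1}$ by $1+\|rG_a^{1/2}\|^2/\eta^2$. While the left side of (C8) holds for $G_a$, Lemma 2 gives $\|rG_a^{1/2}\|>\tau'^2/2$ with conditional probability at least $1/2$. The factor is then at least $1/\eta$. So (C8) fails with probability at most $e^{-N/24}$, which allows a union bound over $J$.

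Suppose now that $|J(\epsilon)|<c_0N$. Choose $J$ containing $J(\epsilon)$, $\mathcal H$ and all irregular indices. The vector $\chi$ cancels within each pair. By (C5) and
$$\|Y_{J^cJ^c}\tilde V_{J^c}\|_1\le\sqrt{NH}\,\sqrt N\epsilon,$$
we get $\|F\tilde V_J\|_1\le8NH\epsilon$.

The matrix $(I-G)\tilde V_J=\eta^{-2}GF^*F\tilde V_J$ is a contraction, and $\|GF^*\|\le\eta/2$. Hence
$$\|(I-G)\tilde V_J\|_2^2\le4NH\epsilon/\eta\le h\tau'^2/8.$$
At most $h/2$ of its rows have norm $\ge\tau'/2$. Row $j$ of $G\tilde V_J$ has norm at most $\sqrt{G_{jj}}$. So the left side of (C8) holds.

On the other hand, $\|F\|_2^2\le2NH$, which gives
$$\det G^{-1}\le\Big(1+\frac{2NH}{|J|\eta^2}\Big)^{|J|}\le\eta^{-9c_0N}.$$
This contradicts (C8), since $c_0$ is small. ∎

### 4. Single vectors

**Lemma 4.** *Let $h=N^{1/10}$, and fix $X,Y$ satisfying (C2). Outside a set of $z\in\mathcal K$ of area at most $N^{-10}$, condition (ii) holds for every unit vector $v$ such that either $\|B^Tv\|\le\epsilon$, or $v_{i_0}=0$ and the right residuals vanish for all $i\ne i_0$.*

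*Proof.* Put $n=h\log N$. For $|J|\le n$, let $w$ be zero or one of the rows $Y_{lJ}$, and define
$$\Phi(z)=(z+D_J)^{-1}(z-M_{JJ}+\mathbf 1w)=I-T_{JJ}-(z+D_J)^{-1}(Y_{JJ}-\mathbf 1w).$$
Exclude all $z$ within $N^{-3n}$ of an eigenvalue of some $M_{JJ}-\mathbf 1w$. There are at most $N^{n+3}$ such eigenvalues, so the excluded area is as claimed.

At $z_0=iN^{3n}$, the absolute row sums of $T$ are at most $2$. Nilpotence then gives $|\det\Phi(z_0)|\ge1/2$. For each of the eigenvalues, $|z-\lambda|/|z_0-\lambda|\ge N^{-7n}$. Also $|z_0+D_i|/|z+D_i|\ge1/3$. So $|\det\Phi(z)|\ge N^{-8n^2}$. By (C3), $\|\Phi(z)\|\le N^C$, and therefore
$$\|\Phi(z)^{-1}\|\le\exp(N^{0.21}).$$

Suppose (ii) fails. Let $J$ be the union of the clusters meeting $J(\tau_0)$, with $i_0$ removed in the right case. Then $|J|\le n$.

In the left case, take $w=0$. Equation (C4) gives $\|\Phi^Tv_J\|\le N^C\tau_0$. In the right case, the equation for a row $l\notin J\cup\mathcal H\cup\{i_0\}$ gives $\chi=-Y_{lJ}v_J+O(N^C\tau_0)$. With $w=Y_{lJ}$, we get $\|\Phi v_J\|\le N^C\tau_0$.

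Since $\tau_0=\exp(-N^{0.225})$, in both cases $\|\tilde v\|\le\exp(-N^{0.22})$. On the right this contradicts $\|v\|=1$. On the left, (C4) and $\|(I-T)^{-1}\|\le N^{C\log N}$ give the same contradiction. ∎

## Appendix D: Small singular values

We prove Proposition 2. For a matrix with singular values $s_1\ge\dots\ge s_N$, put
$$W_k=\sum_{j\le N-k}\max(0,-\log s_j),$$
and interpolate linearly in $k$. This function of $k$ is convex and non-increasing.

Fix $0<\zeta<1/2$, and put $c=c_0/8$ and $\delta=c\zeta$. Choose $\xi$ so that (C2) has probability at least $1-\zeta$.

### 1. Resampling rows

Let $P$ be the law of a row of $Y$. There are an exchangeable law $Q\le CP$ and a constant $\tau_*>0$ such that
$$Q\Big(\Big\|\sum_jY_jw_j-\chi\Big\|\le\tau_*t\Big)\le\delta/2 \tag{D1}$$
whenever at least $c_0N$ of the $w_j$ have norm at least $t$.

If $\sigma>0$, take $Q=P$ and a small $\tau_*$ in Lemma 2. Otherwise choose $\tau_*$ so that $N\mathbb P(|Y_{11}|>2\tau_*)$ has a positive finite limit. Multiply the entry law on this event by a large constant and normalize. This makes $\omega(\tau_*)$ as large as we wish. Then condition the row on having at most twice the expected number of such entries. The conditioning event has probability at least $1/2$ and makes the density bounded. Lemma 2 gives (D1).

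Choose a small $\alpha>0$ such that $P'=(P-\alpha Q)/(1-\alpha)$ is a probability law with $P'\le2P$. Let $N'$ be the number of rows without fast entries, and draw these rows from $P'$. Then replace $n\sim\operatorname{Bin}(N',\alpha)$ of them, one at a time and in uniformly random order, by independent samples from $Q$.

Write $B[u]$ for the matrix when $u$ replacements remain. The final matrix $B[0]$ has the original law.

Before conditioning on the fast entries or on $n$, the initial rows of $X$ are i.i.d. and exchangeable. Their law is at most twice the original one. Apply Lemma 1 in a distant disk, then the $L^2$ bound on (5), and use $\mathbb E\|B\|_2^2\le CN$. With probability at least $1-\zeta$,
$$W_0(B[n])\le C_2N,\qquad W_0(B[0])\le C_2N, \tag{D2}$$
for some constant $C_2$.

We may assume $|n-\alpha N'|\le\sqrt{N\log N}$, and we condition on $n$. At time $u$, use
$$h=\max(N^{1/10},\,cu/50),\qquad L=N/h,\qquad\ell=L^{1/3}.$$
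Taking $\alpha$ small makes all these $L$ as large as we wish.

Let $a=(n-u)/N'$. The law at time $u$ arises from independent rows of law $(1-a)P'+aQ$ by conditioning on exactly $n-u$ samples from $Q$. That event has probability at least $1/(N+1)$. The density of the mixture relative to $P$ is $1+O(|a-\alpha|)$.

By Cauchy–Schwarz, the event of Lemma 3 therefore fails for $B[u]$ with probability at most
$$N^C\exp\Big(\frac{Cu^2}N-\frac h{2\log^4L}\Big).$$
Since $u^2/N\le Ch/L$, this is smaller than any power of $N$ when $\alpha$ is small. With probability $1-o(1)$, the conclusions of Lemmas 3 and 4 hold at all times.

### 2. One replacement

Put $k_*(u)=\lceil4h\rceil$ if $h>N^{1/10}$, and $k_*(u)=0$ otherwise. Then $k_*(u)\le cu/10$.

Let $B=B[u]$ satisfy both lemmas. Let $B^\circ$ be $B$ with the next row $i$ set to zero, and let $B'=B[u-1]$ have the new row $r$. Interlacing gives
$$W_{k+1}(B^\circ)\le W_k(B),\qquad W_k(B')\le W_k(B^\circ). \tag{D3}$$
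For integers $k\ge\max(1,k_*(u))$, we claim that
$$W_k(B^\circ)\le W_k(B)+\ell \tag{D4}$$
with probability at least $c_0/2$ over $i$. We also claim that, for each $i$,
$$W_{k-1}(B')\le W_k(B^\circ)+4\ell \tag{D5}$$
with probability at least $1-\delta$ over $r$.

*Proof of (D4).* If $s_{N-k+1}(B)\ge\epsilon=e^{-\ell}$, use (D3). Otherwise let $E$ project onto the last $k$ left singular vectors. If $k_*>0$, apply Lemma 3(i) to $\bar E$. If $k_*=0$, apply Lemmas 4 and 3 to a unit vector in the range of $\bar E$. Either way, $E_{ii}\ge\epsilon^2$ for at least $c_0N$ indices, and at least half of these are still available for replacement.

Restricting $B^\circ$ to the first $N-k$ right singular vectors of $B$ and taking the Gram determinant gives
$$\prod_{j\le N-k}s_j(B^\circ)\ge\sqrt{E_{ii}}\prod_{j\le N-k}s_j(B).$$
Since $s_j(B^\circ)\le s_j(B)$ for each $j$, (D4) follows.

*Proof of (D5).* If $s_{N-k+1}(B^\circ)\ge\epsilon$, use (D3). Otherwise let $E$ project onto the last $k$ right singular vectors of $B^\circ$. The base-times-height formula, as in Lemma 7.2 of [12], gives
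$$\prod_{j\le N-k+1}s_j(B')\ge\|rE\|\prod_{j\le N-k}s_j(B^\circ).$$
Adding the row raises $\sum_j\max(0,\log s_j)$ by no more than it raises $\sum_j\log(1+s_j^2)$, which is at most $\log(1+\|r\|^2)$. So
$$W_{k-1}(B')\le W_k(B^\circ)+\log(1+\|r\|^2)-\log\|rE\|. \tag{D6}$$
With the new entries $Y'_j$ and their sum $D'$, we have, for any $V$,
$$(z+D')\,rV=zv_i-\sum_jY'_j(v_j-v_i).$$

If $k_*>0$, take a subprojector $V$ of $E$ with $v_i=0$ and rank at least $k-1\ge3h$. Lemma 3 gives $\|v_j-v_i\|\ge\epsilon$ for $c_0N$ indices.

If $k_*=0$, take for $V$ a unit null vector $v$ of $B^\circ$ in the range of $E$, and put $w=v-v_i\mathbf 1$. Since $M\mathbf 1=0$, we have $((z-M)w)_j=-zv_i$ for $j\ne i$. One such equation outside $\mathcal H$ gives $|v_i|\le N^2\|w\|$, so $\|w\|\ge N^{-3}$. Lemmas 4 and 3 apply to $w/\|w\|$. Thus $|v_j-v_i|\ge N^{-3}\epsilon$ for $c_0N$ indices, and here $\ell=N^{3/10}$.

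In both cases, (D1) gives $|z+D'|\,\|rE\|\ge\epsilon^2$ with probability at least $1-\delta/2$. For large $L$, both $|z+D'|$ and $1+\|r\|^2$ are at most $1/\epsilon$ with probability at least $1-\delta/2$. Now (D6) gives (D5).

### 3. A walk with negative drift

Given a height $k\ge k_*(u)$, let $\Delta$ be the smallest of $-1,0,1$ with
$$W_{\max(k+\Delta,0)}(B')\le W_k(B)+5\ell.$$
It exists by (D3). The next height is $\max(k+\Delta,k_*(u-1))$.

Equations (D3) and (D5), the latter at $k+1$, give $\mathbb P(\Delta=1)\le\delta$, conditionally on the past. Equations (D4) and (D5) give $\mathbb P(\Delta=-1)\ge2c$ for $k\ge1$. For $k=0$, the second bound follows from the first. As long as both lemmas hold, we can thus dominate the increments by i.i.d. ones with exactly these probabilities. Their mean is at most $-3c/2$.

Fix an integer $j_0$. Put $u_j=\lfloor2^{-j}n\rfloor$ for $j\le j_0$, and $u_{j_0+1}=0$. For each $j\le j_0$, run the walk from time $u_j$ to time $u_{j+1}$, starting at height $\lceil cu_j/2\rceil$.

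Let $Z_t$ be the sum of the last $t$ dominating increments of the run. The final height is at most
$$\max\Big\{\lceil cu_j/2\rceil+Z_{u_j-u_{j+1}},\ \max_t\big[k_*(u_{j+1}+t)+Z_t\big]\Big\}.$$
With probability $1-o(1)$, we have $Z_t\le-5ct/4$ for all $t\ge N^{1/10}$. The first term is then negative.

For $j<j_0$, the final height is thus at most $cu_{j+1}/10+2N^{1/10}\le cu_{j+1}/4$. For $j=j_0$, it is zero unless some $Z_t\ge1$, because $k_*(t)=0$ for $t\le N^{1/10}$. By the gambler's ruin formula, this exception has probability at most $\delta/2c\le\zeta$.

We obtain, for all $j\le j_0$,
$$W_{cu_{j+1}/4}(B[u_{j+1}])\le W_{cu_j/2}(B[u_j])+\mathcal E_j,\qquad\sum_j\mathcal E_j=\sum_{u=1}^n5\ell\le C\alpha^{2/3}N. \tag{D7}$$
The last constant depends only on $c$. We take $\alpha$ so small that the sum is at most $\zeta N$.

### 4. Contraction

The matrices $B[u]$ and $B[0]$ differ in $u$ rows. By interlacing, for $j\le j_0$,
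$$W_{2u_j}(B[u_j])\le W_{u_j}(B[0])\le W^*:=W_{u_{j_0}}(B[0]).$$
Convexity gives
$$W_{cu/2}\le(1-\beta)W_{cu/4}+\beta W_{2u},\qquad\beta=\frac c{8-c}.$$
By (D7), the numbers $x_j=W_{cu_j/4}(B[u_j])-W^*$ therefore satisfy $x_{j+1}\le(1-\beta)x_j+\mathcal E_j$. With (D2), and $j_0$ large,
$$W_0(B[0])-W_{u_{j_0}}(B[0])\le(1-\beta)^{j_0+1}C_2N+\zeta N\le2\zeta N. \tag{D8}$$
This holds with probability at least $1-3\zeta-o(1)$. Moreover $u_{j_0}\ge\kappa N$ for a constant $\kappa>0$.

By (D2), at most $2C_2N/\log(1/\eta)$ singular values of $B[0]$ lie below $\sqrt\eta$. For small $\eta$, this number is at most $\min(\kappa,\zeta)N$. By (D8), these singular values contribute at most $3\zeta$ to
$$f_{N,\eta}-f_N=\frac1{2N}\sum_j\log\big(1+\eta^2/s_j^2\big).$$
The others contribute at most $\eta$. Let $N\to\infty$, then $\eta\to0$, and then $\zeta\to0$. Proposition 1 now gives Proposition 2. ∎

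## References

[1] C. Timm, *Random transition-rate matrices for the master equation*, arXiv:0905.2859.

[2] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. (Springer, 2002), Chap. 15.

[3] C. Bordenave, P. Caputo, and D. Chafaï, *Spectrum of Markov generators on sparse random graphs*, Commun. Pure Appl. Math. **67**, 621 (2014).

[4] S. O'Rourke, Z. Yin, and P. Zhong, *Spectrum of Laplacian matrices associated with large random elliptic matrices*, arXiv:2308.16171.

[5] W. Tarnowski, D. Chruściński, S. Denisov, and K. Życzkowski, *The many faces of random Markov generators*, arXiv:2612.42745.

[6] W. Bryc, A. Dembo, and T. Jiang, Ann. Probab. **34**, 1 (2006).

[7] A. Campbell and S. O'Rourke, *Spectrum of Lévy–Khintchine random Laplacian matrices*, arXiv:2210.07927.

[8] P. Jung, *Lévy–Khintchine random matrices and the Poisson weighted infinite skeleton tree*, arXiv:1402.1096.

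[9] C. Bordenave, P. Caputo, and D. Chafaï, Commun. Math. Phys. **307**, 513 (2011).

[10] M. Rudelson and K. Tikhomirov, Geom. Funct. Anal. **29**, 561 (2019).

[11] A. Sah, J. Sahasrabudhe, and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

[12] A. Sah, J. Sahasrabudhe, and M. Sawhney, *The sparse circular law, revisited*, arXiv:2310.17600.

[13] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[14] T. Rogers and I. Pérez Castillo, Phys. Rev. E **79**, 012101 (2009).

[15] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

[16] C. G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. **9**, 290 (1968).
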